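# Optimal residual rates for Bregman quasi-strictly pseudo-contractive mappings in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Hilbert space, averaging turns a quasi-strictly pseudo-contractive mapping into a quasi-nonexpansive one. We show that the Bregman versions of these classes can have different computational complexity. Consider a $p$-uniformly convex and $s$-uniformly smooth space with the Bregman distance of $\|\cdot\|^p/p$. A shrinking projection algorithm for split feasibility and fixed point problems reaches residual $\varepsilon$ in $O(\varepsilon^{-p})$ evaluations if the pseudo-contraction constant $\kappa$ is zero, and in $O(\varepsilon^{-p^2/s})$ evaluations for fixed $\kappa\in(0,1)$. For all $p\ge2$ and $1<s\le2$, we construct such a norm on $\ell^p$, arbitrarily close to the usual one, for which both orders are optimal among all randomized methods, even for continuous mappings. For the usual norm, both optimal orders are $\varepsilon^{-p}$. After a suitable renorming, the two classes are separated in every infinite-dimensional $p$-uniformly convex and uniformly smooth space.

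*Keywords:* Split feasibility problem, Bregman quasi-strictly pseudo-contractive mapping, Bregman projection, oracle complexity, renorming.

*2020 MSC:* 47J25, 47H09, 46B03, 65J15, 90C60.

## 1. Introduction

All spaces are real, and $p\ge2$ is fixed. We call a Banach space *admissible* if it is $p$-uniformly convex and uniformly smooth. We write $J$ for the derivative of $\|\cdot\|^p/p$, $\Delta_p$ for its Bregman distance, and $\Pi$ and $P$ for the Bregman and metric projections.

Let $C$ and $Q$ be nonempty closed convex subsets of admissible spaces $E_1$ and $E_2$, and let $A:E_1\to E_2$ be bounded and linear. Given $T:C\to C$, the split feasibility and fixed point problem is

$$\text{find } x^*\in Fix(T)\ \text{ with }\ Ax^*\in Q. \tag{1.1}$$

Its solution set $\Gamma$ is assumed to be nonempty. The case $T=I$ goes back to Censor and Elfving [2], and was treated in Banach spaces by Schöpfer, Schuster and Louis [15].

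We consider mappings which, for some $\kappa\in[0,1)$, satisfy

$$\Delta_p(Tx,x^*)\le\Delta_p(x,x^*)+\kappa\Delta_p(Tx,x),\qquad x\in C,\ x^*\in Fix(T). \tag{1.2}$$

This class is due to Ugwunnadi *et al.* [17]. For $\kappa=0$ it consists of the Bregman quasi-nonexpansive mappings. Wang [18] approximated fixed points in this class by a version of the shrinking projection method of [16]. Put

$$\gamma=\frac{\kappa}{1-\kappa}.$$

For closed $T$ and suitable parameters $\lambda_n,\alpha_n$, Chen and Ceng [3] proved that the scheme

$$\begin{cases}
y_n=\Pi_CJ^{-1}\big(Jx_n-\lambda_nA^*J(Ax_n-P_QAx_n)\big),\\
z_n=J^{-1}\big(\alpha_nJy_n+(1-\alpha_n)JTx_n\big),\\
D_{n+1}=\{w\in D_n:\Delta_p(y_n,w)\le\Delta_p(x_n,w)\},\\
C_{n+1}=\{w\in C_n:\Delta_p(z_n,x_n)\le\langle\gamma(JTx_n-Jx_n)+Jz_n-Jx_n,\,w-x_n\rangle\},\\
x_{n+1}=\Pi_{D_{n+1}\cap C_{n+1}}x_0,
\end{cases} \tag{1.3}$$

started from $x_1=x_0\in C$ and $C_1=D_1=C$, converges strongly to $\Pi_\Gamma x_0$. They record the case $\kappa=0$ and the case of $L^p$ spaces as corollaries, with the same conclusion.

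In a Hilbert space, allowing $\kappa>0$ changes only constants. There (1.2) is the demicontractivity of Hicks and Kubicek [6]. The mapping $\kappa I+(1-\kappa)T$ is then quasi-nonexpansive, and its residual is $1-\kappa$ times that of $T$. This suggests a question.

> *In an admissible space, is it harder to find approximate fixed points under (1.2) with $\kappa>0$ than with $\kappa=0$?*

The quantitative results known to us concern other classes. Ivan and Leuştean [7] obtained a rate for strict pseudo-contractions in Hilbert spaces. Pischke and Kohlenbach [14] obtained rates for Bregman strongly nonexpansive mappings. Park and Ryu [13] found the exact complexity for nonexpansive and contractive mappings in Hilbert spaces. Related complexity results cover mildly expansive mappings [4] and methods that use derivatives [8].

We show that the answer is yes, and we determine the size of the gap. The table gives the order of the number of evaluations of $T$ needed to reach $\|x-Tx\|\le\varepsilon$ when a fixed point lies in the unit ball.

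| Space | $\kappa=0$ | fixed $\kappa\in(0,1)$ |
|---|---|---|
| any admissible space | $O(\varepsilon^{-p})$ | $O(\varepsilon^{-p^2})$ |
| any $s$-uniformly smooth admissible space | $O(\varepsilon^{-p})$ | $O(\varepsilon^{-p^2/s})$ |
| a suitable such norm on $\ell^p$, $1<s\le2$ | $\Theta(\varepsilon^{-p})$ | $\Theta(\varepsilon^{-p^2/s})$ |
| $\ell^p$ with its usual norm | $\Theta(\varepsilon^{-p})$ | $\Theta(\varepsilon^{-p})$ |

The column $\kappa=0$ serves as a baseline. The main point is the exponent $p^2/s$ and its optimality among all methods. Theorem 3.2 gives a more general two-sided estimate, uniform in $\kappa$. Corollary 3.8 separates the two classes, after renorming, in every infinite-dimensional admissible space.

## 2. Preliminaries

Let $\delta_E$ be the modulus of convexity of $E$, and let

$$\rho_E(t)=\sup\Big\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|\le t\Big\}.$$

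The space is $p$-uniformly convex if $\delta_E(\epsilon)\ge c\epsilon^p$ for some $c>0$. It is uniformly smooth if $\rho_E(t)=o(t)$ as $t\to0$, and $s$-uniformly smooth, $1<s\le2$, if $\rho_E(t)\le Lt^s$ for some $L$. Every space satisfies the last inequality with $s=L=1$. An $r$-uniformly convex space is $p$-uniformly convex for $p\ge r$.

We use the following standard facts [5, 10, 19], in which $s'=s/(s-1)$.

- $E$ is uniformly smooth ($s$-uniformly smooth) if and only if $E^*$ is uniformly convex ($s'$-uniformly convex).
- For $1<u<\infty$, a finite $\ell^u$-sum of uniformly smooth spaces is uniformly smooth. It is $s$-uniformly smooth if the summands are and $u\ge s$.
- If $E$ is admissible, then $J:E\to E^*$ is a homeomorphism.

For a Gâteaux differentiable convex function $g$, put

$$\Delta_g(x,y)=g(y)-g(x)-\langle g'(x),y-x\rangle .$$

Thus $\Delta_p=\Delta_f$ with $f=\|\cdot\|^p/p$. The order of the arguments is that of [3]. Expansion gives

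$$\Delta_g(x,y)=\Delta_g(x,z)+\Delta_g(z,y)+\langle g'(x)-g'(z),z-y\rangle. \tag{2.1}$$

By [19], a smooth space is $p$-uniformly convex if and only if, for some $\tau>0$,

$$\tau\|x-y\|^p\le\Delta_p(x,y),\qquad x,y\in E. \tag{2.2}$$

Let $E$ be admissible and let $S\subset E$ be nonempty, closed and convex. The point $\Pi_Sx$ is the unique minimizer of $\Delta_p(x,\cdot)$ on $S$. Its optimality condition and (2.1) give

$$\Delta_p(\Pi_Sx,w)\le\Delta_p(x,w)-\Delta_p(x,\Pi_Sx),\qquad w\in S. \tag{2.3}$$

The metric projection satisfies $\langle J(x-P_Sx),w-P_Sx\rangle\le0$ for $w\in S$. Since $\Delta_p(y,w)$ is a convex function of $Jy$, nonnegative weights $\theta_i$ with sum one satisfy

$$\Delta_p\Big(J^{-1}\sum_i\theta_iJy_i,\ w\Big)\le\sum_i\theta_i\Delta_p(y_i,w). \tag{2.4}$$

**Definition 2.1.** A mapping $T:C\to C$ is *Bregman quasi-strictly pseudo-contractive with constant $\kappa$* if $Fix(T)\ne\emptyset$ and (1.2) holds. It is *closed* if its graph is norm closed.

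**Definition 2.2.** Let $\mathcal T_\kappa(E)$ be the class of continuous mappings $T:E\to E$ that satisfy (1.2) and have a fixed point in the closed unit ball. An *$N$-step method* chooses queries $x_1,\dots,x_N$, each an arbitrary function of the previously observed values of $T$ and of a random seed. It may depend on $E$, $\kappa$ and $N$. We denote by $\varepsilon_N(E,\kappa)$ the infimum of those $\varepsilon$ for which some $N$-step method achieves

$$\min_{n\le N}\|x_n-Tx_n\|\le\varepsilon$$

with probability at least $1/2$, for every $T\in\mathcal T_\kappa(E)$.

Below, $c$ denotes positive constants that may change from line to line and never depend on $N$ or $\kappa$. The symbol $\asymp$ denotes two-sided estimates with such constants.

Both our upper and our lower bounds rest on the extrapolated point

$$w^x=w+\gamma(w-x)=x+\frac{w-x}{1-\kappa}.$$

**Lemma 2.3.** *For $x,y,w$ in an admissible space, the following are equivalent:*

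*(a)* $\Delta_p(y,w)\le\Delta_p(x,w)+\kappa\Delta_p(y,x)$;

*(b)* $(1-\kappa)\Delta_p(y,x)\le\langle Jy-Jx,w-x\rangle$;

*(c)* $\Delta_p(y,w^x)\le\Delta_p(x,w^x)$.

*Moreover, for all $x$ and $w$,*

$$\Delta_p(x,w^x)\ge\Delta_p(x,w)+\Delta_p(w,w^x). \tag{2.5}$$

*Proof.* By (2.1), $\Delta_p(y,u)-\Delta_p(x,u)=\Delta_p(y,x)-\langle Jy-Jx,u-x\rangle$. Taking $u=w$ and $u=w^x$ gives the equivalences. By (2.1) again, the left side of (2.5) minus the right side is $\gamma\langle Jx-Jw,x-w\rangle\ge0$. □

The form (b) is the one used in [3, 18].

**Lemma 2.4.** *Let $E$ be admissible, with $\rho_E(t)\le Lt^s$ and $1\le s\le2$. There is $c=c(p,\tau,L)$ such that the conditions of Lemma 2.3 imply*

$$\|x-y\|^p\le c\Big(\Delta_p(x,w)+\|w\|^{p-s}\big(\gamma\|x-w\|\big)^s+\big(\gamma\|x-w\|\big)^p\Big).$$

*Proof.* Condition (c) and (2.2) give

$$\|x-y\|\le\|x-w^x\|+\|y-w^x\|\le2\big(\Delta_p(x,w^x)/\tau\big)^{1/p}. \tag{2.6}$$

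Put $h=\gamma(w-x)$ and $\Omega=f(w+h)+f(w-h)-2f(w)$. Then

$$\Delta_p(x,w^x)\le\Delta_p(x,w+h)+\Delta_p(x,w-h)=2\Delta_p(x,w)+\Omega .$$

If $\|h\|\ge\|w\|$, then $\Omega\le2^p\|h\|^p$. Otherwise we claim that $\Omega\le c\|w\|^{p-s}\|h\|^s$. By homogeneity we may take $\|w\|=1>\|h\|$. Write $\|w\pm h\|=1+e_\pm$, so that $|e_\pm|\le\|h\|$ and $e_++e_-\le2L\|h\|^s$. Taylor's formula gives

$$\Omega\le e_++e_-+(p-1)2^{p-3}(e_+^2+e_-^2)\le\big(2L+(p-1)2^{p-2}\big)\|h\|^s .$$

This proves the claim and the lemma. □

The next two lemmas use standard arguments. The second is Mazur's construction of basic sequences [1].

**Lemma 2.5.** *Let $\nu$ be a norm and $\pi$ a seminorm with $\pi\le2\nu$. Then $\omega=\nu+\pi$ satisfies $\delta_\omega(\epsilon)\ge\frac13\delta_\nu(\epsilon/6)$.*

*Proof.* Let $\omega(u)=\omega(v)=1$ and $\omega(u-v)\ge\epsilon$. Put $\bar u=u/\nu(u)$ and $\bar v=v/\nu(v)$. The vectors $u,v$ are the $\omega$-normalizations of $\bar u,\bar v$, and $\omega(\bar u)\ge1$. Hence $\epsilon\le2\omega(\bar u-\bar v)\le6\nu(\bar u-\bar v)$.

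We may assume $\frac13\le\nu(u)\le\nu(v)$. From $u+v=\nu(u)(\bar u+\bar v)+(\nu(v)-\nu(u))\bar v$ we obtain

$$2-\omega(u+v)\ge\nu(u)+\nu(v)-\nu(u+v)\ge2\nu(u)\,\delta_\nu(\epsilon/6).\qquad\square$$

**Lemma 2.6.** *Suppose that $\ell^r$ is finitely representable in $(X,|\cdot|)$, and let $Z$ be a closed subspace of finite codimension. There is a biorthogonal system $(e_i^N,a_i^N)$ in $Z\times Z^*$, indexed by all $N\ge1$ and $1\le i\le8N$, such that*

$$|a_i^N|\le4,\qquad\Big|\sum_{i=1}^{8N}\alpha_ie_i^N\Big|\le2\|\alpha\|_r\quad(\alpha\in\mathbb R^{8N}).$$

*Proof.* A subspace of codimension at most $k$ in $\ell^r_{M(k+1)}$ contains $M$ disjointly supported unit vectors. So every finite-codimensional subspace of $X$ contains, for every $M$, vectors with $\|\alpha\|_r\le|\sum_{i\le M}\alpha_ie_i|\le2\|\alpha\|_r$.

Choose such families successively in $Z$, with $M=8N$ and spans $G_N$. After step $N$, take finitely many norm-one functionals $\phi$ such that $\max_\phi|\phi(u)|\ge|u|/2$ on $G_1+\dots+G_N$. Choose all later families in their common kernel.

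On the linear span of all the $G_N$, the projections onto the initial sums then have norm at most $2$. The projection onto each $G_N$ has norm at most $4$, and so do the coordinate functionals. Extend these to $Z$ by the Hahn–Banach theorem. □

## 3. Main results

For $2\le r\le p$ and $1\le s\le2$, put

$$\Psi_{r,s}(\kappa,N)=\Big(\frac1N+\big(\gamma N^{-1/r}\big)^s+\big(\gamma N^{-1/r}\big)^p\Big)^{1/p}.$$

This equals $N^{-1/p}$ for $\kappa=0$. For each fixed $\kappa\in(0,1)$ it has order $N^{-s/(pr)}$.

**Theorem 3.1.** *In the setting of (1.1), let $T$ be closed and Bregman quasi-strictly pseudo-contractive with constant $\kappa$. Suppose that $\rho_{E_1}(t)\le Lt^s$, where $1\le s\le2$. Let $x_1=x_0\in C$, $C_1=C$, and*

$$\begin{cases}
v_n=Ax_n-P_QAx_n,\\
C_{n+1}=\big\{w\in C_n:\ \langle Jv_n,Aw-P_QAx_n\rangle\le0,\\
\qquad\qquad\quad(1-\kappa)\Delta_p(Tx_n,x_n)\le\langle JTx_n-Jx_n,w-x_n\rangle\big\},\\
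x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{cases} \tag{3.1}$$

*Then $x_n\to\Pi_\Gamma x_0$, and*

$$\sum_n\operatorname{dist}(Ax_n,Q)^p<\infty,\qquad\sum_n\|x_n-Tx_n\|^{p^2/s}<\infty .$$

*If $\kappa=0$, the exponent $p^2/s$ can be replaced by $p$. For every $N$ there is $n\le N$ with*

$$\operatorname{dist}(Ax_n,Q)\le c\|A\|N^{-1/p},\qquad\|x_n-Tx_n\|\le c\,\Psi_{p,s}(\kappa,N). \tag{3.2}$$

*Here $c$ depends only on $p,s,L$, the constant $\tau$ of $E_1$, and a bound on $\|x_0\|$ and $\|\Pi_\Gamma x_0\|$.*

*Proof.* A point $w\in C$ is fixed if and only if Lemma 2.3(b) holds with $y=Tx$ for all $x\in C$. For sufficiency, take $x=w$. Hence $Fix(T)$ and $\Gamma$ are closed and convex. Each $C_n$ is closed and convex, and it contains $\Gamma$ by Lemma 2.3 and the inequality for $P_Q$. So (3.1) is well defined.

Put $D=\Delta_p(x_0,\Pi_\Gamma x_0)$ and $\delta_n=\Delta_p(x_n,x_{n+1})$. By the definition of $x_m$ and by (2.3), for $m\ge n$,

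$$\Delta_p(x_0,x_m)\le D,\qquad\Delta_p(x_n,x_m)\le\Delta_p(x_0,x_m)-\Delta_p(x_0,x_n).$$

Thus $\sum_n\delta_n\le D$. By (2.2), $\|x_n\|\le\|x_0\|+(D/\tau)^{1/p}$ and $\{x_n\}$ is a Cauchy sequence. Let $x\in C$ be its limit.

Since $x_{n+1}\in C_{n+1}$, we have $\|v_n\|^p\le\langle Jv_n,Ax_n-Ax_{n+1}\rangle$, and Lemma 2.4 applies to the triple $(x_n,Tx_n,x_{n+1})$. Therefore

$$\|v_n\|\le\|A\|(\delta_n/\tau)^{1/p},\qquad\|x_n-Tx_n\|^p\le c\big(\delta_n+\gamma^s\delta_n^{s/p}+\gamma^p\delta_n\big).$$

The summability statements follow. Choosing $n\le N$ with $\delta_n\le D/N$ gives (3.2). Finally, $Ax\in Q$, and $Tx=x$ by closedness. Since $\Delta_p(x_0,x)\le D$, we conclude that $x=\Pi_\Gamma x_0$. □

The case $r=p$ of the next theorem shows that no method can improve the fixed point estimate in (3.2) in general.

**Theorem 3.2.** *Let $1<s\le2\le r\le p$. Let $X$ be an $r$-uniformly convex and $s$-uniformly smooth space in which $\ell^r$ is finitely representable. Then $X$ is isomorphic to a $p$-uniformly convex and $s$-uniformly smooth space $E$ such that*

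$$\varepsilon_N(E,\kappa)\asymp\Psi_{r,s}(\kappa,N)\qquad\text{for all }N\ge1\text{ and }\kappa\in[0,1).$$

*The upper estimate holds, by a deterministic method, for every $p$-uniformly convex and $s$-uniformly smooth space isomorphic to $X$.*

The lower estimate needs two lemmas. The first hides a fixed point at a vertex of a cube, and the second constructs the norm.

Let $Y$ be admissible. A *cube of order $M$* in $Y$ is a set

$$K=\Big\{b+\sum_{i=1}^M\alpha_ie_i:\ |\alpha_i|\le d\Big\},\qquad d>0,$$

together with functionals $a_i\in Y^*$ such that $a_i(e_j)=\delta_{ij}$ and $a_i(b)=0$. Its *gap* is

$$\mu=\inf\big\{\Delta_p(x,w^x):\ a\in\{\pm a_1,\dots,\pm a_M\},\ w\in K,\ a(w)=d,\ x\in Y,\ a(x)\le d/2\big\}.$$

By (2.2),

$$\mu\ge\tau\Big(\frac{(1+\gamma)d}{2\max_i\|a_i\|}\Big)^p>0. \tag{3.3}$$

The space $Y\oplus_p\mathbb R$ is admissible, and its Bregman distance is the sum of those of the two factors.

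**Lemma 3.3.** *If the ball of radius $R$ about the origin of $Y$ contains a cube of order $8N$ with gap $\mu$, then*

$$\varepsilon_N(Y\oplus_p\mathbb R,\kappa)\ge\frac{\mu^{1/p}}{5R}.$$

*Proof.* Put $M=8N$ and $\epsilon=\mu^{1/p}/5$.

*Step 1: a mapping on $Y$.* Fix $\sigma\in\{-1,1\}^M$ and put

$$w_\sigma=b+d\sum_i\sigma_ie_i,\qquad F_i=\{w\in K:\sigma_ia_i(w)=d\}\quad(i\le M),\qquad F_{M+1}=\{w_\sigma\}.$$

Let $y_i(x)$ be the Bregman projection of $x$ onto the compact convex set $\{w^x:w\in F_i\}$, which contains $w_\sigma^x$. The function $\Delta_p(x,w^x)$ is jointly continuous and has a unique minimizer $w$ on the compact set $F_i$. Hence $y_i$ is continuous. Define

$$\chi_i(x)=\min\Big\{1,\Big(1-\frac{2\sigma_ia_i(x)}d\Big)_+\Big\}\quad(i\le M),\qquad\chi_{M+1}=1,\qquad\theta_i=\chi_i\prod_{j<i}(1-\chi_j).$$

The $\theta_i$ are nonnegative and sum to one. Put

$$\theta=\sum_{i=1}^M\theta_i,\qquad S_\sigma x=J^{-1}\sum_{i=1}^{M+1}\theta_i(x)Jy_i(x).$$

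If $i\le M$ and $\theta_i(x)>0$, then $\sigma_ia_i(x)<d/2$, so $\Delta_p(x,y_i(x))\ge\mu$. By (2.3) and (2.4),

$$\Delta_p(S_\sigma x,w_\sigma^x)\le\Delta_p(x,w_\sigma^x)-\mu\,\theta(x). \tag{3.4}$$

*Step 2: the last coordinate.* We use the surplus $\mu\theta(x)$ in (3.4) to create a large residual. Choose $2^{N+2}$ disjoint nonempty open intervals in $[-1,1]$, and let $I$ be one of them. Put $h(z)=\min\{2,(3-|z|)_+\}$. Let $U_I$ be the continuous function that equals $h$ to the left of $I$, equals $-h$ to the right of $I$, and is affine on $I$. Then $|U_I|\le2$, $U_I$ vanishes outside $(-3,3)$, and

$$|U_I(z)-z|\ge1\qquad\text{for }z\notin I. \tag{3.5}$$

Define a continuous mapping $T=T_{\sigma,I}$ on $Y\oplus_p\mathbb R$ by

$$T(x,v)=(S_\sigma x,v'),\qquad v'=-\gamma v+\epsilon\,\theta(x)\,U_I(z),\qquad z=\frac{(1+\gamma)v}\epsilon .$$

The point $(w_\sigma,0)$ is fixed. Conversely, if $(x,v)$ is fixed, then $\theta(x)=0$ by (3.4). Hence $x=w_\sigma^x$ and $v=-\gamma v$, which give $(x,v)=(w_\sigma,0)$.

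If $|z|\ge3$, then $v'=-\gamma v$. If $|z|<3$, then $|\gamma v|\le3\epsilon$, $|v'|\le5\epsilon$ and $|v'+\gamma v|\le2\epsilon\theta(x)$. In both cases

$$\Delta_p(v',-\gamma v)\le|Jv'-J(-\gamma v)|\,|v'+\gamma v|\le(5\epsilon)^p\theta(x)=\mu\,\theta(x).$$

Adding this to (3.4) gives

$$\Delta_p\big(T(x,v),(w_\sigma^x,-\gamma v)\big)\le\Delta_p(x,w_\sigma^x)\le\Delta_p\big((x,v),(w_\sigma^x,-\gamma v)\big).$$

This is Lemma 2.3(c) for the unique fixed point. Hence $T$ satisfies (1.2).

*Step 3: counting.* Call $i\le M$ a *mistake* of a query $(x,v)$ if $\sigma_i\ne\operatorname{sgn}a_i(x)$, where $\operatorname{sgn}0=1$. If $i$ is the first mistake, then $\chi_i(x)=1$. In that case $\theta(x)=1$, and $S_\sigma x$ is determined by $x$ and $\sigma_1,\dots,\sigma_i$. If also $z\notin I$, then (3.5) gives $|v'-v|\ge\epsilon$.

So a residual below $\epsilon$ requires a query with no mistake or a query with $z\in I$. Fix a deterministic $N$-step method, and choose $\sigma$ and $I$ independently and uniformly.

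First fix $I$, and suppose that query $n\le N$ is the first with no mistake. For $k<n$, let $i_k$ be the first mistake of query $k$. Put $m_k=\max(i_1,\dots,i_k)$ and $m_0=0$. We claim that the list $(m_1,\dots,m_{n-1})$ determines $\sigma$.

Indeed, suppose that query $k<n$ and $\sigma_1,\dots,\sigma_{m_{k-1}}$ have been recovered. If $m_k>m_{k-1}$, then $i_k=m_k$, and $\sigma_1,\dots,\sigma_{m_k}$ can be read from the query. If $m_k=m_{k-1}$, these signs are already known. They determine the answer to query $k$, and hence query $k+1$. Finally, query $n$ displays all of $\sigma$. This proves the claim.

The lists are nondecreasing, have entries in $\{1,\dots,M\}$, and have length at most $N-1$. Their number is at most $\binom{M+N-1}{N-1}\le(9e)^N$. Thus a query with no mistake occurs with probability at most $(9e/256)^N<1/10$.

Next fix $\sigma$. Before the first query with $z\in I$, each answer is determined by the query and by the side of $I$ on which $z$ lies. So at most $1+2+\dots+2^{N-1}$ choices of $I$ lead to such a query. This event has probability less than $1/4$.

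The method therefore finds a residual below $\epsilon$ with probability at most $7/20$. Averaging over the seed shows that, for any randomized method, some $T_{\sigma,I}$ has success probability at most $7/20$. By homogeneity, $u\mapsto R^{-1}T_{\sigma,I}(Ru)$ belongs to $\mathcal T_\kappa(Y\oplus_p\mathbb R)$. This rescaling divides all residuals by $R$. □

**Lemma 3.4.** *Let $1<s\le2\le r\le p$, and let $X$ be an admissible space in which $\ell^r$ is finitely representable. Then $X$ is isomorphic to an admissible space $E$ with*

$$\varepsilon_N(E,\kappa)^p\ge c\Big(\big(\gamma N^{-1/r}\big)^s+\big(\gamma N^{-1/r}\big)^p\Big)\qquad(N\ge1,\ 0\le\kappa<1).$$

*If $X$ is $s$-uniformly smooth, so is $E$. If $X$ is $r$-uniformly convex, then also $\varepsilon_N(E,\kappa)^p\ge c/N$.*

*Proof.* We perturb the given norm by a second norm that is constant on each of a sequence of cubes and grows quickly just outside them.

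*Step 1: the norm.* Let $|\cdot|$ be the norm of $X$. Choose a closed hyperplane $Y$ through the origin and a unit vector $b\in Y$. Let $Z\subset Y$ be the kernel of a norming functional of $b$. We write $tb+z\in Y$ as $(t,z)$, so that $|(t,z)|\ge|t|$.

Take the system of Lemma 2.6 in $Z$, and put

$$d_N=(8N)^{-1/r},\qquad B_N=\Big\{\sum_i\alpha_ie_i^N:|\alpha_i|\le d_N\Big\},\qquad B=\bigcup_NB_N .$$

The set $B$ is symmetric and lies in the ball of radius $2$. By biorthogonality, $\sup_B|a_i^N|=d_N$. On $Y^*=\mathbb R\times Z^*$ define

$$m^*(\xi,\zeta)=\big(|\xi|^{s'}+|\zeta|^{s'}\big)^{1/s'}+\sup_{k\in B}\langle\zeta,k\rangle,$$

and let $m$ be the equivalent norm on the reflexive space $Y$ whose dual norm is $m^*$. The first term of $m^*$ is the dual norm of $\mathbb R\oplus_sZ$. By Lemma 2.5 and duality, $m$ is uniformly smooth, and it is $s$-uniformly smooth if $X$ is.

Fix $\eta>0$ and put

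$$\|x\|^p=|x|^p+\eta\,m(x)^p\quad(x\in Y),\qquad E=(Y,\|\cdot\|)\oplus_p\mathbb R. \tag{3.6}$$

Then $E$ is isomorphic to $X$. It embeds isometrically in $(Y,|\cdot|)\oplus_p(Y,m)\oplus_p\mathbb R$, so it has the asserted smoothness. On $Y$ we have

$$\Delta_p=\Delta_{f_0}+\eta\Delta_{f_1},\qquad f_0=|\cdot|^p/p,\quad f_1=m^p/p.$$

Hence (2.2) holds for the new norm, and $Y$ and $E$ are admissible.

The sets $K_N=b+B_N$ are cubes of order $8N$, with functionals $(t,z)\mapsto a_i^N(z)$. The cubes and the functionals are bounded uniformly in $N$. By Lemma 3.3, it remains to estimate the gaps.

Fix $d=d_N$ and $a=\pm a_i^N$. Let $w=(1,k)\in K_N$ and $x=(t,z)$ satisfy $a(k)=d$ and $a(z)\le d/2$. Then $\|x-w\|\ge cd$, and (3.3) gives

$$\Delta_p(x,w^x)\ge c(\gamma d)^p. \tag{3.7}$$

*Step 2: the estimate $\Delta_p(x,w^x)\ge c(\gamma d)^s$.* By (3.7), we may assume $\gamma d\le1$. Write $w^x=(\hat t,\hat z)$. If $|\hat t-t|\ge1/4$, then $\Delta_p(x,w^x)\ge c$ by (2.2), which suffices. Otherwise $t,\hat t\in[3/4,5/4]$, because $1$ lies between $t$ and $\hat t$. Consequently

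$$a(\hat z)-d\hat t=\gamma\big(dt-a(z)\big)\ge\beta,\qquad\beta:=\gamma d/4 .$$

Define $\lambda\in[0,1/4]$ by $4\lambda=(\beta/10)^{s-1}$. Then $(4\lambda)^{s'}=(\beta/10)^s$ and $\lambda\beta=\frac52(\beta/10)^s$. Also

$$m^*(1,\lambda a)\le1+(4\lambda)^{s'}+\lambda d\le3 .$$

Testing $w^x$ against the functional $(1,\lambda a)$ gives

$$m(w^x)-\hat t\ \ge\ \frac{\hat t+\lambda d\hat t+\lambda\beta}{1+(4\lambda)^{s'}+\lambda d}-\hat t\ =\ \frac{\lambda\beta-\hat t\,(4\lambda)^{s'}}{1+(4\lambda)^{s'}+\lambda d}\ \ge\ \frac13\Big(\frac\beta{10}\Big)^s. \tag{3.8}$$

Since $k\in B$, the definition of $m^*$ gives $m(w)\le1$. The functional $(1,0)$ has $m^*$-norm one and takes the value $1$ at $w$. Thus $m(w)=1$ and $f_1'(w)=(1,0)$. It follows that

$$\Delta_{f_1}(w,w^x)=\frac{m(w^x)^p-1}p-(\hat t-1)\ge m(w^x)-\hat t .$$

By (2.5) and (3.8), $\Delta_p(x,w^x)\ge\eta\Delta_{f_1}(w,w^x)\ge c(\gamma d)^s$.

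*Step 3: the term $1/N$.* Suppose that $X$ is $r$-uniformly convex. By (2.5), it suffices to prove $\Delta_{f_0}(x,w)\ge cd^r$. If $|x|\le1/2$, then $|w|\ge1$ and the scalar case of (2.2) give

$$\Delta_{f_0}(x,w)\ge\frac{|w|^p-|x|^p}p-|x|^{p-1}(|w|-|x|)\ge c .$$

If $|x|>1/2$, write $f_0=G\circ g$, where $g=|\cdot|^r/r$ and $G(u)=(ru)^{p/r}/p$ is convex. By (2.2) with exponent $r$,

$$\Delta_{f_0}(x,w)\ge G'(g(x))\,\Delta_g(x,w)=|x|^{p-r}\Delta_g(x,w)\ge c|x-w|^r\ge cd^r.\qquad\square$$

*Proof of Theorem 3.2.* Lemma 3.4 gives the space $E$ and the lower estimate.

For the upper estimate, let $E$ be any $s$-uniformly smooth admissible space with an equivalent smooth $r$-uniformly convex norm $|\cdot|$. Put $g=\|\cdot\|^p/p+|\cdot|^r/r$. Given $T\in\mathcal T_\kappa(E)$, let $C_1=E$, let $x_n$ minimize $g$ on $C_n$, and put

$$C_{n+1}=\{w\in C_n:(1-\kappa)\Delta_p(Tx_n,x_n)\le\langle JTx_n-Jx_n,w-x_n\rangle\}.$$

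Each $C_n$ contains a fixed point of norm at most one. Hence $g(x_n)\le c$ and $\|x_n\|\le c$. The optimality of $x_n$ gives

$$\Delta_p(x_n,x_{n+1})+c\|x_n-x_{n+1}\|^r\le\Delta_g(x_n,x_{n+1})\le g(x_{n+1})-g(x_n).$$

Summing, we find $n\le N$ for which both $\Delta_p(x_n,x_{n+1})\le c/N$ and $\|x_n-x_{n+1}\|\le cN^{-1/r}$. Lemma 2.4 yields $\|x_n-Tx_n\|\le c\,\Psi_{r,s}(\kappa,N)$. □

**Remark 3.5.** The relation to earlier work, and the scope of the results, are as follows.

- The half-space for $T$ in (3.1) is that of Wang [18]. The half-space for $Q$ is standard; see [11, Lemma 2.6] for its Euclidean form. The convergence argument follows [3, 16, 18]. What Theorem 3.1 adds is the residual estimate.
- Hiding a sign vector that a method uncovers only gradually is a classical device of Nemirovski and Yudin [12]. The additional ingredients here are the norm (3.6) and the transfer of the surplus in (3.4) to a separate coordinate.
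- The upper bounds on the residual use no continuity of $T$. The lower bounds use continuous mappings with a unique fixed point. These mappings depend on $N$ and $\kappa$, while the norm does not. We claim no lower bound for mappings with a prescribed Lipschitz constant.
- Only evaluations of $T$ are counted. The cost of computing projections is not.

**Corollary 3.6.** *Let $p\ge2$, $1<s\le2$ and $\epsilon_0>0$. There is a $p$-uniformly convex and $s$-uniformly smooth norm on $\ell^p$, with $\|x\|_p\le\|x\|\le(1+\epsilon_0)\|x\|_p$, for which*

$$\varepsilon_N\big((\ell^p,\|\cdot\|),\kappa\big)\asymp\Psi_{p,s}(\kappa,N).$$

*The optimal number of evaluations is thus of order $\varepsilon^{-p}$ for $\kappa=0$, and of order $\varepsilon^{-p^2/s}$ for each fixed $\kappa\in(0,1)$. For such $\kappa$, the least exponent valid in all admissible spaces is $p^2$.*

*Proof.* Apply Theorem 3.2 with $X=\ell^p$ and $r=p$. In (3.6), take $Y$ to be a coordinate hyperplane and take $\eta$ small. For the last assertion, use Theorem 3.1 with $s=L=1$, and let $s\downarrow1$ in the lower bound. □

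For the usual norm there is no change of exponent. The reason is a doubling property, closely related to the approximate symmetry of $\Delta_p$ in $L^p$ proved by Kindermann [9].

**Corollary 3.7.** *For $\ell^p$ with its usual norm, $p\ge2$,*

$$\varepsilon_N(\ell^p,\kappa)\asymp\frac{N^{-1/p}}{1-\kappa}.$$

*The upper estimate holds in every $L^p$ space.*

*Proof.* For real $a$ and $h$,

$$\Delta_p(a,a+h)=(p-1)h^2\int_0^1(1-u)|a+uh|^{p-2}\,du\asymp h^2(|a|+|h|)^{p-2},$$

because the integral is positive, continuous and homogeneous of degree $p-2$ in $(a,h)\ne0$. Integration gives $\Delta_p(x,w^x)\le c(1+\gamma)^p\Delta_p(x,w)$ in $L^p$.

Run (3.1) with $x_0=0$, $C=E_1$ and $Q=E_2$. By (2.6), $\|x_n-Tx_n\|\le c(1+\gamma)\delta_n^{1/p}$, which gives the upper estimate. For the lower estimate, write $\ell^p=\ell^p\oplus_p\mathbb R$. Apply Lemma 3.3 and (3.3) to the coordinate cube with $b=0$ and $d=(8N)^{-1/p}$. □

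**Corollary 3.8.** *Let $X$ be any infinite-dimensional admissible space, and let $1<s<2$. Then $X$ is isomorphic to an admissible space $E$ with*

$$\varepsilon_N(E,0)\le cN^{-1/p},\qquad\varepsilon_N(E,\kappa)\ge c\,\gamma^{s/p}N^{-s/(2p)}\quad(0<\kappa<1).$$

*Proof.* By Dvoretzky's theorem [1], $\ell^2$ is finitely representable in $X$. Apply Lemma 3.4 with $r=2$. The first estimate is the case $\kappa=0$ of Theorem 3.1. □

In these spaces, Hilbert space averaging has no substitute. For fixed $\kappa>0$, no procedure using a bounded number of evaluations per point can turn every $T\in\mathcal T_\kappa(E)$ into a Bregman quasi-nonexpansive $T'$ with the same fixed points and with $\|x-Tx\|\le c_\kappa\|x-T'x\|$. Running (3.1) on $T'$ would contradict Corollary 3.8.

We finish by explaining why we used (3.1) rather than (1.3). With $s=L=1$, estimate (3.2) needs no quantitative smoothness of the space. The scheme (1.3) admits no estimate of this kind, even for $\kappa=0$.

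**Example 3.9.** Let $p=2$, $\kappa=0$, $\alpha_n=1/2$, $A=I$ and $C=Q=E$. Then (1.3) has $y_n=x_n$ and $D_n=E$. Given $N$, we construct a three-dimensional admissible $E$ and a continuous $T$ with a unique fixed point $x^*$ such that

$$\|x_n-Tx_n\|\ge1/7\qquad(1\le n\le N).$$

The quantities $1/\tau$, $\|x_0\|$ and $\|x^*\|$ are bounded independently of $N$.

*The space.* Let $m$ be the norm on $\mathbb R^2$ with unit ball $\{(t,a):t^2+(|a|-1)_+^2\le1\}$. Its dual norm is $\sqrt{t^2+a^2}+|a|$, so $m$ is $2$-uniformly smooth by Lemma 2.5. We have $m(1,a)=1$ for $|a|\le1$, and $m(1,a)=(1+a^2)/(2a)$ for $a\ge1$. Put $\delta=100^{-N}$ and define $E$ by its dual norm

$$\|(t,a,b)\|_*^2=m(t,a)^2+\delta a^2+b^2 .$$

This norm is strictly convex. It is $2$-uniformly smooth and equivalent to the Euclidean norm, with constants independent of $N$. So $E$ is admissible, with $\tau$ independent of $N$. For $|a|\le1$ we have $J^{-1}(1,a,b)=(1,\delta a,b)$.

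*The iterates.* On $\mathbb R^2$ put $[(a,b),(a',b')]=\delta aa'+bb'$. Starting from $\xi_1=0$, define for $n\le N$

$$u_n=\big(\tfrac65,\,10^{n-N}\big),\qquad\beta_n=\frac14+\frac{[u_n,\xi_n]}{[u_n,u_n]},\qquad\xi_{n+1}=\beta_nu_n .$$

Since $[u_j,u_n]=\delta(\frac{36}{25}+10^{j+n})$, we have $4[u_j,u_j]\le[u_j,u_n]\le\frac14[u_n,u_n]$ for $j<n$. By induction, $\frac14\le\beta_n\le\frac13$. Put

$$x_0=(1,0,0),\qquad x_n=J^{-1}(1,\xi_n),\qquad\tilde x_n=J^{-1}(1,\xi_n+u_n).$$

If $Tx_n=\tilde x_n$ for $n\le N$, then these $x_n$ are the iterates of (1.3). Indeed, the first entry of $\xi_n+u_n/2$ lies in $[0,1]$, so $\Delta_2(z_n,x_n)=\frac18[u_n,u_n]$. The $n$th half-space is therefore

$$\{w:\langle(0,u_n),w\rangle\ge\beta_n[u_n,u_n]\}.$$

The point $x_{n+1}$ lies on its boundary, and $Jx_{n+1}-Jx_0=\beta_n(0,u_n)$. So $x_{n+1}$ is the Bregman projection of $x_0$ onto this half-space. It also lies in all the earlier ones, because $\beta_n[u_j,u_n]\ge[u_j,u_j]$ for $j<n$.

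*The residuals.* The first entry of $\xi_n+u_n$ lies in $[\frac65,\frac85]$. On this interval, the derivative of $\frac12m(1,a)^2$ lies between $11/72$ and $1$. Hence the second coordinate of $\tilde x_n-x_n$ exceeds $1/7$. Since $\|(0,1,0)\|_*\le1$, we obtain $\|\tilde x_n-x_n\|\ge1/7$.

*The mapping.* Let $x^*=(0,2,2)$. The last two coordinates of $\tilde x_n$ are at most $2$, so $\langle J\tilde x_n-Jx_n,x^*-\tilde x_n\rangle\ge0$. By (2.1), $\Delta_2(\tilde x_n,x^*)<\Delta_2(x_n,x^*)$. Choose continuous functions $\psi_n:E\to[0,1]$ with $\psi_n(x_n)=1$ and with disjoint supports, such that $\Delta_2(\tilde x_n,x^*)<\Delta_2(x,x^*)$ on the support of $\psi_n$. Put

$$Tx=J^{-1}\Big(Jx^*+\sum_{n=1}^N\psi_n(x)(J\tilde x_n-Jx^*)\Big).$$

Then $Tx_n=\tilde x_n$ and $Tx^*=x^*$. By (2.4), $\Delta_2(Tx,x^*)<\Delta_2(x,x^*)$ for $x\ne x^*$. Thus $T$ is Bregman quasi-nonexpansive and has the required properties.
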